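# The act of standing still: a short proof that expressive memory does not ensure optimal learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially observable environment can be equipped with a memory that it writes to through its own actions. Toro Icarte et al. (2020) proved that policy improvement from the uniform policy can miss the optimum even when this memory can track the belief state and all q-values are exact. In this paper, we give a simpler proof. In our counterexample, a sign symmetry reduces the q-value of action $a$ to $-a^2$ plus a term that does not depend on the action. A single short induction then covers every binary memory, every step size, every tie-breaking rule, and an arbitrarily large loss.

## 1 Introduction

Reinforcement Learning (RL) agents often need memory to act well under partial observability. One option is to give the agent $k$ writable bits and learn a policy that sees only those bits and the current observation. With enough bits, such a policy may be able to *represent* optimal behaviour. Whether the agent *learns* that behaviour is a separate question.

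The main theorem of Toro Icarte et al. (2020, Theorem C.6) shows that it may not, for an idealized form of the algorithm of Jaakkola et al. (1995). They also show that the failure persists for every $k$ (Lemma C.5) and that the loss can be arbitrarily large (Proposition C.1). Their proof derives the probabilities of the hidden states as rational functions of the policy and follows them through an update. It then checks a numerical table of q-values for one bit, and uses a second induction to pass to $k$ bits.

This paper proves all three statements with a different counterexample. The agent may stand still for free, or pay to move left or right. Moving twice in opposite directions earns a bonus, and moving twice in the same direction incurs an equal penalty. While the policy treats left and right alike, the bonus and penalty cancel, so standing still is greedy. An update towards standing still keeps left and right alike. The probabilities of the hidden states never have to be computed.

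## 2 Preliminaries

We consider finite, episodic, undiscounted *Partially Observable Markov Decision Processes (POMDPs)*. A *history* is the sequence of observations and actions so far, and its *belief state* is the conditional distribution of the current state given that sequence. A *memoryless policy* $\pi(a\mid o)$ uses only the current observation $o$. We write $J(\pi)$ for its expected return per episode.

Let $q_\pi(s,a)$ be the expected return from taking action $a$ in state $s$ and then following $\pi$. The q-value at an observation is

$$
q_\pi(o,a)=\sum_s P_\pi(s\mid o)\,q_\pi(s,a), \tag{1}
$$

where the distribution $P_\pi(\cdot\mid o)$ weights each state $s$ by the expected number of steps per episode spent in $s$ while observing $o$.

**Definition 2.1** (the Jaakkola et al. algorithm with perfect q-value estimates). Fix a step size $\varepsilon\in[0,1]$. Let $\pi_0$ be the uniform policy, and set

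$$
\pi_{n+1}=(1-\varepsilon)\,\pi_n+\varepsilon\,\tau_n ,
$$

where $\tau_n(\cdot\mid o)$ is any distribution on the actions that maximize $q_{\pi_n}(o,\cdot)$.

If $\pi_n$ never encounters $o$, then (1) is undefined and the policy at $o$ is left unchanged. In our example, this can happen only when $\varepsilon=1$.

## 3 Related Work

Writable binary memories go back to Littman (1993) and Peshkin et al. (1999). The closest work to ours is that of Toro Icarte et al. (2020), whose proof is the only earlier one we know of. The definitions and the theorem are theirs. So is the plan of using a two-step task with one observation and showing by induction that the greedy action never changes. Our contribution is a task and an invariant that remove the calculations from this plan. We use none of their lemmas.

Other works also study poor local optima under partial observability. Geiger et al. (2021) found empirically that a freely writable memory trains worse from random initialization than a constrained one. Anderson & Montúfar (2026) relate local maximizers to the geometry of value functions, and DeWeese & Qu (2026) discuss small examples of suboptimal critical points. The existence of such a point is not enough here, since the algorithm must also fail from the uniform policy when the memory is sufficiently expressive.

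The ingredients of our example have precedents. Up to relabelling and an affine change of payoffs, its table of returns for $c=6$ is a *penalty game* of Claus & Boutilier (1998). Our two time steps play the roles of their two agents. The pull of safe actions in such games is well known in multi-agent RL (see Wei & Luke, 2016). An uninformative message that stays uninformative is the idea behind babbling equilibria (Crawford & Sobel, 1982). Similarly, Aberdeen & Baxter (2002) observed that the gradient for memory transitions vanishes when a controller's internal states are undifferentiated.

## 4 Agents with Binary Memory

We now recall two definitions of Toro Icarte et al. (2020), specialized to binary memories. Let $\mathcal P$ be a POMDP with observations $O$ and actions $A$.

**Definition 4.1** (B$k$ memories). Let $M=\{0,\dots,2^k-1\}$ be the set of $k$-bit words. In the *memory-augmented environment* $\langle\mathcal P,\mathrm Bk\rangle$, the agent observes $\langle o,m\rangle\in O\times M$ and selects $\langle a,w\rangle\in A\times M$. The action $a$ is executed in $\mathcal P$, and $w$ replaces the memory state $m$. Each episode begins with $m=0$.

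This environment is a POMDP with states $\langle s,m\rangle$, so Definition 2.1 applies to it.

**Definition 4.2** (sufficiently expressive). B$k$ is *sufficiently expressive* for $\mathcal P$ if there is a function $f:M\times O\times A\to M$ with the following property. When the agent always writes $w=f(m,o,a)$, any two histories with the same last observation and different belief states end in different memory states.

## 5 Convergence to Suboptimal Solutions

In this section, we prove the theorem using the following task, where $c>2$ is a parameter.

**Example 5.1** (the round-trip task). The actions are $-1$, $0$, and $1$. There are four non-terminal states, $s^*$, $s_{-1}$, $s_0$, and $s_1$, all of which emit the same observation $o$.

- In the initial state $s^*$, action $a$ gives reward $-a^2$ and leads to $s_a$.
- In state $s_i$, action $a$ gives reward $-a^2-c\,i\,a$ and leads to a terminal state, which has its own observation.

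Thus, taking $a$ and then $b$ yields the return $-a^2-b^2-c\,ab$:

| | $b=-1$ | $b=0$ | $b=1$ |
|---|:-:|:-:|:-:|
| $a=-1$ | $-c-2$ | $-1$ | $c-2$ |
| $a=0$ | $-1$ | $0$ | $-1$ |
| $a=1$ | $c-2$ | $-1$ | $-c-2$ |

Since every decision is made while observing $o$, we drop it from the notation and write $\pi(a,w\mid m)$, $q_\pi(m,a,w)$, and $P_\pi(s\mid m)$.

### 5.1 What the Memory Can Represent

**Lemma 5.1.** *In the round-trip task with B$k$ memory, $k\ge1$, the optimal return is $c-2$, and a memoryless policy attains it. If $k\ge2$, then B$k$ is sufficiently expressive.*

*Proof.* No episode returns more than $c-2$. This return is obtained by selecting $\langle1,1\rangle$ when $m=0$ and $\langle-1,1\rangle$ otherwise.

For $k\ge2$, let $f(m,o,a)=a+2$. Four histories end in $o$: the initial one and the three with one action. They end in the distinct memory states $0,1,2,3$. All other histories end in the terminal observation and share one belief state. $\square$

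### 5.2 What the Algorithm Learns

**Lemma 5.2.** *Run the algorithm on the round-trip task with B$k$ memory, $k\ge1$. For every $n$, the greedy actions of $\pi_n$ at each visited memory state are exactly the pairs $\langle0,w\rangle$, and $J(\pi_n)=-\frac43(1-\varepsilon)^n$.*

*Proof.* Let $\rho_n=\frac23(1-\varepsilon)^n$. We show by induction that

$$
\pi_n(1,w\mid m)=\pi_n(-1,w\mid m)=\rho_n/2^{k+1}\qquad\text{for all } m,w\in M. \tag{2}
$$

The uniform policy $\pi_0$ satisfies (2). Suppose that $\pi_n$ does.

Whatever is written on the first step, the second action $b$ has $\mathbb E[b]=0$ and $\mathbb E[b^2]=\rho_n$. So $\langle a,w\rangle$ has q-value $-a^2-\rho_n$ in state $s^*$. In state $s_i$, its q-value is $-a^2-c\,i\,a$.

The agent reaches $s_i$ with memory $m$ exactly when its first choice is $\langle i,m\rangle$. By (2), it follows that $P_{\pi_n}(s_1\mid m)=P_{\pi_n}(s_{-1}\mid m)$ at every visited $m$. The terms $c\,i\,a$ therefore cancel in (1), leaving

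$$
q_{\pi_n}(m,a,w)=-a^2-\rho_n\,P_{\pi_n}(s^*\mid m).
$$

This is maximized exactly when $a=0$. Hence the update multiplies the probabilities in (2) by $1-\varepsilon$, which gives (2) for $n+1$. (A memory state can be unvisited only if $\rho_n=0$, and then these probabilities remain $0$.)

Finally, averaging $-a^2-\rho_n$ over the first choice gives $J(\pi_n)=-2\rho_n$. $\square$

The theorem of Toro Icarte et al. (2020) follows, together with its extensions to all memory sizes and arbitrarily large losses.

**Theorem 5.3.** *For every $\Delta>0$, there is a POMDP $\mathcal P$ such that B$k$ is sufficiently expressive for $\mathcal P$ for all $k\ge2$, and the following holds for all $k\ge1$ and $\varepsilon\in[0,1]$. Run the Jaakkola et al. algorithm with perfect q-value estimates on $\langle\mathcal P,\mathrm Bk\rangle$ from the uniform policy.*

1. *However ties are broken, every iterate and every limit point has expected return at least $\Delta$ below that of an optimal memoryless policy. In particular, the algorithm does not converge to an optimal memoryless policy.*
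2. *If ties are broken by a fixed order on the written words, as in Toro Icarte et al. (2020), then the iterates converge, and their limit is suboptimal by at least $\Delta$.*

*Proof.* Take the round-trip task with $c=\Delta+2$. Lemma 5.1 gives sufficient expressiveness and an optimal return of $\Delta$. Lemma 5.2 gives $J(\pi_n)\le0$ for all $n$. This bound passes to limit points because $J$ is a polynomial in the entries of the policy.

Under a fixed order, every update moves towards the same policy $\tau$, which always selects $\langle0,w\rangle$ for the preferred word $w$. So $\pi_n=\tau+(1-\varepsilon)^n(\pi_0-\tau)$, which converges. $\square$

## 6 Concluding Remarks

This work gave a short proof that sufficiently expressive memory and exact q-values do not guarantee that policy improvement finds an optimal policy. The key step was to choose rewards for which the effect of the hidden state averages to zero at every iterate.

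In the round-trip task, the learner gains nothing from its memory. Without memory, the two actions are independent and identically distributed, so the expected return is $-2\,\mathbb E[a^2]-c\,\mathbb E[a]^2$. Its maximum is $0$, which is also the limiting return of the algorithm for any $k$ and any $\varepsilon>0$. Appendix A adds that the failure does not require exact symmetry, since it occurs throughout a neighbourhood of the uniform policy.

## A Other Initial Policies

The following result is not needed for Theorem 5.3. Its hypothesis defines an open set of policies that contains the uniform policy.

**Proposition A.1.** *Let $0<\varepsilon<1$. In the round-trip task with B$k$ memory, suppose that the algorithm starts from a policy $\pi$ satisfying*

$$
c\,\bigl|\pi(1,w\mid m)-\pi(-1,w\mid m)\bigr|<\sum_a\pi(a,w\mid m)\qquad\text{for all } m,w\in M. \tag{3}
$$

*Then $J(\pi_n)\to0$.*

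*Proof.* Let $\pi$ satisfy (3). The right side of (3) is positive, so every memory state is visited. Let $\bar b_w$ be the mean action of $\pi$ at memory state $w$. By (1),

$$
q_\pi(m,a,w)-q_\pi(m,0,w)=-a^2-c\,a\,z,
\qquad
z=P_\pi(s^*\mid m)\,\bar b_w+P_\pi(s_1\mid m)-P_\pi(s_{-1}\mid m).
$$

Summing (3) over the written word gives $c\,|\bar b_w|<1$. Since $P_\pi(s_i\mid m)$ is proportional to $\pi(i,m\mid0)$, condition (3) also gives

$$
c\,\bigl|P_\pi(s_1\mid m)-P_\pi(s_{-1}\mid m)\bigr|<1-P_\pi(s^*\mid m).
$$

Thus $c\,|z|<1$, and every greedy action has $a=0$.

The update therefore multiplies the left side of (3) by $1-\varepsilon$ and the right side by at least $1-\varepsilon$, so (3) is preserved. After $n$ updates, a nonzero action has probability at most $(1-\varepsilon)^n$ at every memory state. Hence $J(\pi_n)\to0$. $\square$
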